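# ON THE REGULARIZING PROPERTY OF THE GMRES METHOD UNDER FINITE TERMINATION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvetti, Lewis and Reichel proved that the GMRES method, stopped by the discrepancy principle, regularizes a linear equation with a bounded injective operator on a Hilbert space. They assume that the method solves the error-free equation in finitely many steps, and that the constant in the stopping rule is not below a certain problem-dependent bound. Their proof traces the noise through the Arnoldi process. We obtain the theorem under the same assumptions, with an error bound of the order of the noise level, from one norm inequality in a fixed finite-dimensional space of operators.

**Key words.** GMRES, discrepancy principle, ill-posed problems, Krylov subspaces.

**AMS subject classifications.** 65F10, 65F22, 65J20

## 1. Introduction.

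Let $A$ be a bounded injective linear operator on a real Hilbert space $\mathcal X$. We write $\|\cdot\|$ for the norms of both vectors and operators. Consider the equation

$$Ax=b, \tag{1.1}$$

where $b\neq0$ belongs to the range of $A$. The inverse of $A$ may be unbounded, and the solution $x$ has to be approximated from data $b^\delta\in\mathcal X$ about which we only know that

$$\|b-b^\delta\|\le\delta. \tag{1.2}$$

The GMRES method of Saad and Schultz [7], started at zero and applied with the right-hand side $b^\delta$, produces iterates $x_1^\delta,x_2^\delta,\dots$. The discrepancy principle selects one of them.

**Stopping Rule 1.1.** *Fix $\alpha>0$, independently of $\delta$. Stop at the smallest index $m=m_\delta\ge1$ for which $\|b^\delta-Ax_m^\delta\|\le\alpha\delta$.*

One speaks of a *regularization method* when

$$\lim_{\delta\searrow0}\ \sup_{\|b-b^\delta\|\le\delta}\|x-x_{m_\delta}^\delta\|=0. \tag{1.3}$$

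Calvetti, Lewis and Reichel [1, Theorem 3.11] established (1.3) under two assumptions. The first is that the Arnoldi process for $\{A,b\}$ breaks down after a finite number $\ell$ of steps. The second is that $\alpha\ge\|p_\ell(A)\|$, where $p_\ell$ is the discrepancy polynomial of step $\ell$ for the exact data. Hansen, Hayami and Morikuni [6, Section 4] discuss the place of this result in the theory of semi-convergence.

The proof in [1], which is the only one known to us, passes through ten intermediate results. It bounds the effect of the noise on the Arnoldi vectors, the Hessenberg matrices, their pseudo-inverses and the first $\ell$ iterates, and then shows that $m_\delta=\ell$ for small $\delta$. Continuity of the iterates with respect to the data is also a classical tool for conjugate gradient type methods; see Engl, Hanke and Neubauer [2, Chapter 7] and Hanke [5].

The proof given here needs none of these steps. We estimate the *operator* that maps $b^\delta$ to the computed iterate. The Krylov subspace varies with the noise, but this operator always lies in the fixed space $\operatorname{span}\{I,A,\dots,A^{\ell-1}\}$, whose elements are determined by their action on $b$.

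Two ingredients are borrowed. The bound $m_\delta\le\ell$ and its short proof, which we include, are from [1, Lemma 3.1]; see also Gazzola, Novati and Russo [3, Proposition 4]. Passing from a small residual to a small error by means of a finite-dimensional stability constant is standard for least-squares projection methods; see, e.g., Hämarik, Kaltenbacher, Kangro and Resmerita [4, Section 3.2]. The simplification comes from applying the latter idea to a space of operators instead of a subspace of $\mathcal X$.

Section 2 defines the iterates and the stability constant, and Section 3 proves the theorem. Section 4, which is not part of the proof, examines the condition on $\alpha$ in an example.

## 2. The GMRES method.

For $m\ge1$ and $y\in\mathcal X$, put

$$\mathcal P_m=\operatorname{span}\{I,A,\dots,A^{m-1}\},\qquad \mathcal K_m(A,y)=\{Ey: E\in\mathcal P_m\},$$

and let both spaces be $\{0\}$ for $m=0$. The GMRES iterate $x_m^\delta$ is the element of the Krylov subspace $\mathcal K_m(A,b^\delta)$ with the smallest discrepancy:

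$$\|b^\delta-Ax_m^\delta\|\le\|b^\delta-Az\|,\qquad z\in\mathcal K_m(A,b^\delta). \tag{2.1}$$

This defines $x_m^\delta$ for every $m$, whatever the dimension of $\mathcal K_m(A,b^\delta)$.

The Arnoldi process builds orthonormal bases of the successive Krylov subspaces, and it breaks down when they cease to grow. Breakdown after $\ell\ge1$ steps for $\{A,b\}$ therefore means that

$$\dim\mathcal K_\ell(A,b)=\dim\mathcal K_{\ell+1}(A,b)=\ell. \tag{2.2}$$

**Lemma 2.1.** *Let (2.2) hold. Then $x=Qb$ for a unique $Q\in\mathcal P_\ell$, and there is a constant $\kappa>0$, depending only on $A$ and $b$, such that*

$$\|E\|\le\kappa\|AEb\|,\qquad E\in\mathcal P_\ell. \tag{2.3}$$

*Proof.* By (2.2), the vectors $b,Ab,\dots,A^{\ell-1}b$ form a basis of $\mathcal K_\ell(A,b)$, and $A$ maps this space into itself. Being injective, $A$ maps it onto itself. Hence $E\mapsto AEb$ is a linear bijection between the finite-dimensional spaces $\mathcal P_\ell$ and $\mathcal K_\ell(A,b)$. Take $Q$ to be the preimage of $b$, and $\kappa$ to be the norm of the inverse map. □

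Write $Q=q(A)$, where $q$ is the unique polynomial of degree less than $\ell$ with $x=q(A)b$. Since $x\in\mathcal K_\ell(A,b)$ has discrepancy zero, it is the $\ell$th GMRES iterate for the exact data. The discrepancy polynomial of [1] is thus $p_\ell(t)=1-tq(t)$, and

$$p_\ell(A)=I-AQ,\qquad p_\ell(A)b=0. \tag{2.4}$$

## 3. Regularizing property under finite termination.

The condition imposed on the stopping rule in [1] is

$$\alpha\ge\|p_\ell(A)\|. \tag{3.1}$$

**Lemma 3.1.** *Let (2.2) and (3.1) hold, and let $b^\delta$ satisfy (1.2). Then*

$$\|b^\delta-AQb^\delta\|\le\alpha\delta, \tag{3.2}$$

*and Stopping Rule 1.1 terminates with $m_\delta\le\ell$.*

*Proof.* By (2.4), $b^\delta-AQb^\delta=p_\ell(A)(b^\delta-b)$, which gives (3.2). Choosing $m=\ell$ and $z=Qb^\delta$ in (2.1) yields $\|b^\delta-Ax_\ell^\delta\|\le\alpha\delta$. □

We can now prove [1, Theorem 3.11].

**Theorem 3.2.** *Let $A$ be bounded and injective, let (2.2) hold, and let the constant $\alpha>0$ of Stopping Rule 1.1 satisfy (3.1). Let $Q$ and $\kappa$ be as in Lemma 2.1. If $0<\delta\le1/(2\kappa\|A\|)$ and $\|b-b^\delta\|\le\delta$, then*

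$$\|x-x_{m_\delta}^\delta\|\le\bigl(\|Q\|+4\alpha\kappa(\|b\|+\delta)\bigr)\,\delta. \tag{3.3}$$

*In particular, (1.3) holds.*

*Proof.* Since $m_\delta\le\ell$, we can write $x_{m_\delta}^\delta=(Q+E)b^\delta$ with $E\in\mathcal P_\ell$. By (3.2) and the stopping rule,

$$\|AEb^\delta\|=\|(b^\delta-AQb^\delta)-(b^\delta-Ax_{m_\delta}^\delta)\|\le2\alpha\delta.$$

Inequality (2.3) and the restriction on $\delta$ now give

$$\|E\|\le\kappa\|AEb\|\le\kappa\|AEb^\delta\|+\kappa\|A\|\,\|E\|\,\delta\le2\alpha\kappa\delta+\tfrac12\|E\|,$$

so that

$$\|E\|\le4\alpha\kappa\delta. \tag{3.4}$$

The bound (3.3) follows from

$$x_{m_\delta}^\delta-x=Q(b^\delta-b)+Eb^\delta.$$

The right-hand side of (3.3) does not depend on $b^\delta$ and tends to zero with $\delta$. This proves (1.3). □

The proof of the main theorem is complete. It did not require the exact value of $m_\delta$, which is determined for small $\delta$ in [1, Theorem 3.10]. That value can also be read off from (3.4).

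**Corollary 3.3.** *Under the assumptions of Theorem 3.2, the distance $d$ from $Q$ to $\mathcal P_{\ell-1}$ is positive, and $m_\delta=\ell$ whenever, in addition, $4\alpha\kappa\delta<d$.*

*Proof.* If $Q$ belonged to $\mathcal P_{\ell-1}$, then $b=AQb$ would contradict the linear independence of $b,Ab,\dots,A^{\ell-1}b$. Since $\mathcal P_{\ell-1}$ is closed, $d>0$. If $m_\delta<\ell$, then $E$ in the preceding proof can be chosen with $Q+E\in\mathcal P_{\ell-1}$, and (3.4) gives $d\le4\alpha\kappa\delta$. □

The inner product has not been used in these proofs. They remain valid in any real or complex normed space, with $x_m^\delta$ any minimizer in (2.1).

The extension to singular operators mentioned at the end of [1, Section 3] is covered as well. Drop the injectivity of $A$, assume that some space $\mathcal K_\ell(A,b)$ contains a solution $x$ of (1.1), and take $\ell$ minimal. Krylov subspaces never grow again once two consecutive ones coincide, so minimality gives $\dim\mathcal K_\ell(A,b)=\ell$. The image of this space under $A$ contains $b=Ax$ and $Ab,\dots,A^{\ell-1}b$. By counting dimensions, $A$ maps $\mathcal K_\ell(A,b)$ bijectively onto itself. This is all that the proof of Lemma 2.1 needs. The results of this section therefore hold for this solution $x$, again under (3.1) and for any choice of minimizers.

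## 4. An example.

The condition (3.1) is not an artifact of the proof. The following example shows that it cannot in general be weakened to $\alpha\ge\theta\|p_\ell(A)\|$ for any fixed $0<\theta<1$.

**Example 4.1.** Let $e_1,e_2,\dots$ be the standard basis of $\ell_2$, and let $S$ be the shift $Se_j=e_{j+1}$, which also appears in [1, Example 3.1]. For $0<\lambda<1$, put

$$\mathcal X=\mathbb R\oplus\ell_2,\qquad A=\lambda\oplus S,\qquad b=(1,0),\qquad b^\delta=(1,\delta e_1).$$

Then $A$ is injective, (2.2) holds with $\ell=1$, and $\|p_1(A)\|=\|I-A/\lambda\|\le1+1/\lambda$.

The discrepancy of any GMRES iterate has the form $p(A)b^\delta$ with a polynomial $p(t)=1+\sum_{j\ge1}c_jt^j$. Its norm $r$ satisfies

$$r^2-\delta^2=p(\lambda)^2+\delta^2\sum_{j\ge1}c_j^2.$$

Apply the Cauchy–Schwarz inequality to $1=p(\lambda)-\sum_{j\ge1}(\delta c_j)(\lambda^j/\delta)$. With $s=\lambda^2/(1-\lambda^2)$, this gives $1\le(r^2-\delta^2)(1+s/\delta^2)$, that is,

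$$\frac{r^2}{\delta^2}\ge1+\frac1{\delta^2+s}.$$

The right-hand side tends to $1/\lambda^2$ as $\delta\searrow0$. Hence, if $\alpha<1/\lambda$ and $\delta$ is sufficiently small, no iterate meets Stopping Rule 1.1. Given $0<\theta<1$, this happens for $\alpha=\theta(1+1/\lambda)\ge\theta\|p_1(A)\|$ once $\lambda$ is chosen with $\theta(1+\lambda)<1$. □

## REFERENCES

[1] D. Calvetti, B. Lewis and L. Reichel, On the regularizing properties of the GMRES method, Numer. Math., 91 (2002), pp. 605–625.

[2] H. W. Engl, M. Hanke and A. Neubauer, Regularization of Inverse Problems, Kluwer, Dordrecht, 1996.

[3] S. Gazzola, P. Novati and M. R. Russo, Embedded techniques for choosing the parameter in Tikhonov regularization, arXiv:1307.0334, 2013.

[4] U. Hämarik, B. Kaltenbacher, U. Kangro and E. Resmerita, Regularization by discretization in Banach spaces, arXiv:1506.05425, 2015.

[5] M. Hanke, Conjugate Gradient Type Methods for Ill-Posed Problems, Longman, Harlow, 1995.

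[6] P. C. Hansen, K. Hayami and K. Morikuni, GMRES methods for tomographic reconstruction with an unmatched back projector, arXiv:2110.01481, 2021.

[7] Y. Saad and M. H. Schultz, GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.
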